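# The Number of Temperatures Needed for Asymptotically Optimal Change Detection with Unnormalized Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies change detection between two distributions known only up to normalization. Thermodynamic integration can restore the optimal delay of the Cumulative Sum (CUSUM) rule, but it needs samples at intermediate temperatures, and these are hard to obtain for the models of interest. We determine how many temperatures are needed.

Consider bounded-degree Ising models on $n$ spins, with couplings allowed to exceed the tree uniqueness threshold. Give a polynomial-time detector both Hamiltonians, exact samples from both distributions, and exact samples at $k$ adaptively chosen intermediate temperatures. For every $k=O(\log n)$, the best possible worst-case delay is
$$n^{(1+o(1))/(2k+2)}$$
times that of CUSUM. A simple recursion attains this factor. The lower bound covers all polynomial-time detectors under the standard SXDH assumption from cryptography, and it holds even for a pure change of temperature. Consequently, asymptotic optimality is possible if and only if $k/\log n\to\infty$. Below the threshold, no external samples are needed.

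## 1 INTRODUCTION

The CUSUM rule detects a change from $P_0$ to $P_1$ with the smallest possible delay. If only unnormalized densities $\tilde P_i=Z_iP_i$ are available, the rule lacks one number, $\log(Z_1/Z_0)$.

Adibi et al. (2025) estimate this number by thermodynamic integration (TI). Their LPA-CUSUM approaches the optimal delay as the number of simulated samples grows. These samples come from the whole path $P_\beta\propto\tilde P_0^{1-\beta}\tilde P_1^{\beta}$, $0\le\beta\le1$. When the model is computationally hard, each temperature $\beta$ calls for its own equilibration or its own physical experiment. Their implementation avoids this by reweighting samples from $P_0$.

How much of the path is really needed, and what is lost by omitting the rest? A detector that knows the Hamiltonians could use them in any way, so an answer requires a lower bound against all efficient algorithms.

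Our contributions are as follows.

- We give a detector with exact false alarm control that uses $k$ intermediate temperatures. If $\log(\tilde P_1/\tilde P_0)$ has range at most $A$, its delay is essentially within a factor $A^{1/(k+1)}$ of CUSUM. For bounded-degree Ising models, where $A$ can be of order $n$, the factor improves to $(1+o(1))n^{1/(2k+2)}$.
- We prove that both exponents are optimal for all $k=O(\log n)$, assuming SXDH. In particular, polynomially many samples from $P_0$ and $P_1$ still leave a loss of $n^{1/2-o(1)}$, however they are reweighted.
- We deduce that $(1+o(1))\log n/(2\log R)$ temperatures are necessary and sufficient to come within a fixed factor $R>1$ of CUSUM.
- We show that this requirement appears exactly at the uniqueness threshold.

## 2 RELATED WORKS

### 2.1 Change Detection

The classical theory is due to Page (1954), Lorden (1971), Pollak (1985) and Lai (1998). For unnormalized models, Wu et al. (2023) replace log-likelihoods by Hyvärinen scores, and Adibi et al. (2026) integrate such scores along a diffusion. Dombowsky et al. (2026) calibrate an unnormalized likelihood ratio with Markov chains that preserve $P_0$. Their optimality statement, like that of Adibi et al. (2025), fixes the model and lets the simulation effort grow. We restrict the effort to be polynomial in the size of the model.

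### 2.2 Partition Function Estimation

TI is reviewed by Gelman and Meng (1998). Our increment uses the telescoping identity of annealed importance sampling (Neal, 2001), run in reverse as in Burda et al. (2015). Its mean is a one-sided Riemann sum, as in Masrani et al. (2019). We combine it with the conditional likelihoods of Besag (1974).

Štefankovič et al. (2009), Kolmogorov (2018) and Guo et al. (2026) study cooling schedules and sample sizes for estimating $Z_1/Z_0$ to small relative error. Grids that are first linear and then geometric are familiar there. Their lower bounds concern particular estimators or algorithms that see only sampled energies.

### 2.3 Hardness for Spin Systems

Beyond the uniqueness threshold, hardness is known for approximate counting (Sly, 2010; Sly and Sun, 2014), identity testing (Blanca et al., 2022) and approximating total variation distance (Feng et al., 2025). Bogdanov et al. (2008) and Risteski and Vuong (2026) embed hard computational problems in Markov random fields. These results do not measure the value of samples at additional temperatures.

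Our construction follows Sly in using the phase of a random graph as a single spin. The comparison of upper and lower Riemann sums goes back to the work of Kiefer (1957) on monotone quadrature.

## 3 PROBLEM FORMULATION

Under $Q_\nu$, the observations $X_1,X_2,\dots$ are independent, with law $P_0$ before time $\nu$ and law $P_1$ from time $\nu$ on. Under $Q_\infty$ there is no change. The $\sigma$-algebra $\mathcal F_t$ contains the observations, simulated samples and coin tosses up to time $t$. For a stopping time $T$, let
$$L_{\rm WADD}(T)=\sup_\nu\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad L_{\rm CADD}(T)=\sup_\nu\mathbb E_\nu[T-\nu\mid T\ge\nu].$$
Then $L_{\rm CADD}\le L_{\rm WADD}$. A detector is *valid* if, for every model and every requested level $h>1$,
$$Q_\infty(T\le t)\le t/h\qquad\text{for all }t. \tag{1}$$

CUSUM satisfies (1). So do score-based CUSUM and LPA-CUSUM, under the exponential moment conditions used in their analyses. Our lower bound is proved under (1). The constraint $\mathbb E_\infty T\ge h$ alone would permit an immediate false alarm with probability close to one.

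### 3.1 The Likelihood Ratio-based CUSUM Algorithm

Write $D=D_{\rm KL}(P_1,P_0)>0$. CUSUM accumulates the increments $\log(P_1/P_0)(X_t)$. Its delay is asymptotic to $\log h/D$ as $h\to\infty$, which is optimal under both criteria (Lorden, 1971; Lai, 1998).

### 3.2 Unnormalized Statistical Models

Put $H=\log(\tilde P_1/\tilde P_0)$, $Z_\beta=\int\tilde P_0e^{\beta H}$ and $P_\beta=\tilde P_0e^{\beta H}/Z_\beta$. We assume a known bound $|H(x)-H(x')|\le A$.

A *$k$-temperature detector* may draw independent exact samples from $P_0$, from $P_1$, and from $P_\beta$ at up to $k$ values $\beta\in(0,1)$. It selects these values adaptively in a calibration phase, which is part of $\mathcal F_0$. It may keep sampling from all of them during monitoring.

The Ising class $\mathcal I(\Delta,B)$ consists of pairs $\tilde P_i=\exp E_{\theta^i}$, $i=0,1$, on $\{\pm1\}^n$, where
$$E_\theta(x)=\sum_{ij}\theta_{ij}x_ix_j+\sum_i\theta_ix_i.$$
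Both models live on a common graph of maximum degree at most $\Delta\ge3$, and all parameters are rationals in $[-B,B]$. We take $A=2\|\theta^1-\theta^0\|_1=O(n)$. The uniqueness threshold is $(\Delta-1)\tanh B=1$. Constants may depend on $\Delta$ and $B$.

A detector receives $\theta^0,\theta^1$ and $\log h$. It is *efficient* if calibration and the first $t$ steps take time polynomial in the input length, $\log h$ and $t$. Each sample costs one step. It has *delay ratio* $r(n)$ if, for some constant $C_0$,
$$L_{\rm WADD}(T)\le r(n)\,\frac{\log h+n^{C_0}}{D} \tag{2}$$
for all $h$ and all models in the class. CUSUM has ratio one, and *asymptotic optimality* means $r(n)\to1$.

## 4 PROPOSED ALGORITHM

Choose $s\in(0,1)$, an integer $m\ge0$ and a weight $\eta\in[0,1)$. Put $\rho=s^{-1/(k+1)}$ and $\beta_0=0$. Let $\beta_1<\dots<\beta_{m+k}$ be
$$\frac sm,\ \frac{2s}m,\ \dots,\ s,\qquad s\rho,\ s\rho^2,\ \dots,\ s\rho^k,$$
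where the first list is empty if $m=0$. The last $k$ points are the sampled temperatures.

The first $m$ points are simulated from $P_0$ by rejection. Fix a reference point $x_0$ and accept $x\sim P_0$ with probability $e^{\beta(H(x)-H(x_0)-A)}\ge e^{-2sA}$. We allow $\lceil2e^{2sA}\log m\rceil$ trials per point, so all points succeed with probability at least $1-1/m$. Success is independent of the accepted values.

Given independent $X'_i\sim P_{\beta_i}$, define
$$\xi^{\rm TI}(x)=\sum_{i=1}^{m+k}(\beta_i-\beta_{i-1})\big(H(x)-H(X_i')\big),$$
and set $\xi^{\rm TI}=0$ if a rejection sampler fails. For Ising models we also use the pseudo-likelihood increment
$$\xi^{\rm PL}(x)=\frac1{\Delta+1}\sum_{i=1}^n\log\frac{P_1(x_i\mid x_{-i})}{P_0(x_i\mid x_{-i})}.$$
For other models we take $\eta=0$.

**Algorithm 1 (Geometric-grid CUSUM).** Set $\Lambda(0)=0$. For $t=1,2,\dots$:

1. Draw fresh samples $X'_i\sim P_{\beta_i}$.
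2. Compute $\xi_t=(1-\eta)\xi^{\rm TI}(X_t)+\eta\,\xi^{\rm PL}(X_t)$.
3. Update $\Lambda(t)=(\Lambda(t-1)+\xi_t)^+$.
4. If $\Lambda(t)\ge\log h$, stop and set $T=t$.

We analyze the algorithm in exact arithmetic. For Ising models it suffices to use polynomially many bits and lower each increment by a bound on the rounding error.

## 5 THEORETICAL ANALYSIS

All proofs are in the supplementary materials.

### 5.1 Controlling the False Alarm

**Lemma 1.** *The increments satisfy $\mathbb E_\infty e^{\xi_t}\le1$ and $|\xi_t|\le A$.*

**Theorem 1.** *Algorithm 1 satisfies (1) and $\mathbb E_\infty T\ge h$.*

### 5.2 Delay Analysis

Let $g(\beta)=\mathbb E_{P_1}H-\mathbb E_{P_\beta}H$. This function is nonincreasing and has integral $D$. When sampling succeeds, the post-change mean of $\xi^{\rm TI}$ is the lower Riemann sum
$$I=\sum_i(\beta_i-\beta_{i-1})g(\beta_i).$$

**Lemma 2.** *If $m\ge1$, then $D\le\rho I+sg(0)/m$. If $m=0$, then $D\le\rho(I+sg(0))$. Moreover, $g(0)\le\min(A,A^2/4)$, and $g(0)\le4AD$ when $A\ge2$.*

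The pseudo-likelihood term pays for the part of the path nearest to $P_0$.

**Lemma 3.** *There is $c_0>0$ such that $\mathbb E_{P_1}\xi^{\rm PL}\ge c_0A^2/n$ on $\mathcal I(\Delta,B)$.*

**Theorem 2.**

*(a) For any model with $A\ge2$, take $s=1/A$, $m\ge6$ and $\eta=0$. Then*
$$L_{\rm WADD}(T)\le\frac{A^{1/(k+1)}}{1-5/m}\cdot\frac{\log h+A}{D}.$$

*(b) On $\mathcal I(\Delta,B)$, take $s=n^{-1/2}$ and $\eta=1/(1+c_0\log n)$. Take $m=n$ if $sA\le\log n$, and $m=0$ otherwise. For every $k\le n$, the algorithm is efficient and*
$$L_{\rm WADD}(T)\le\Big(1+O\Big(\frac1{\log n}\Big)\Big)\,n^{1/(2k+2)}\,\frac{\log h+A}{D}.$$

### 5.3 Number of Temperatures

A lower bound needs a complexity assumption, since CUSUM would be efficient if partition functions were easy to compute. A quantity is *negligible* if it is eventually smaller than every inverse polynomial.

**Assumption (SXDH).** One can efficiently generate groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of prime order $p\in[2^{\lambda-1},2^\lambda]$, with generators, efficient group operations and an efficient nondegenerate bilinear map $\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. Elements have unique, efficiently recognizable encodings. In each of $\mathbb G_1$ and $\mathbb G_2$, circuits of size polynomial in $\lambda$ have negligible advantage in distinguishing $(\mathsf g^a,\mathsf g^b,\mathsf g^{ab})$ from $(\mathsf g^a,\mathsf g^b,\mathsf g^c)$, where $\mathsf g$ is the generator and $a,b,c$ are uniform.

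The following is our main result.

**Theorem 3.** *Assume SXDH and $(\Delta-1)\tanh B>1$. Fix $\varepsilon\in(0,1)$ and $K\ge1$. Consider an efficient valid detector on $\mathcal I(\Delta,B)$ with $k=k(n)$ temperatures and delay ratio $r(n)$. Put $\rho=n^{1/(2k+2)}$. For all sufficiently large $n$ with $k+1\le K\log n$:*

*(a) We have $r(n)\ge\rho^{1-\varepsilon}$.*

*(b) Suppose that (2) is required only for $L_{\rm CADD}$, and that temperatures may also be selected during monitoring. Then*
$$r(n)\ge(1-\varepsilon)\frac{\log\rho}{1-1/\rho},$$
*and still $r(n)\ge\rho^{1-\varepsilon}$ if $k$ is bounded.*

*These bounds hold already for temperature changes $\theta^1=(1+\delta)\theta^0$ with $A\le\sqrt n$.*

The proof takes $\log h$ polynomial in $n$, and it works at any prescribed change point $\nu\le n^{O(1)}$. Since $A\le\sqrt n$ in the hard models, the exponent in Theorem 2(a) is also optimal.

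**Corollary 1.** *Assume SXDH and $(\Delta-1)\tanh B>1$, and consider efficient valid detectors.*

1. *A fixed delay ratio $R>1$ is attainable with $(1+\varepsilon)\log n/(2\log R)$ temperatures, and is not attainable with $(1-\varepsilon)\log n/(2\log R)$, for large $n$.*
2. *Under either delay criterion, asymptotic optimality is attainable if and only if $k/\log n\to\infty$.*

*If $(\Delta-1)\tanh B<1$, it is attainable unconditionally and with no external samples.*

### 5.4 Construction of the Hard Models

We build models in which $g$ is a staircase. Its jumps are first-order phase transitions whose locations cannot be efficiently read from the Hamiltonian. Between two sampled temperatures, the jumps can be moved left or right without the detector noticing. Validity on the first model then forces a long delay on the second.

We begin with sets of hidden size, using the rank-hiding argument of Boneh et al. (2008).

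**Lemma 4.** *Under SXDH, for $\omega\in\{0,1\}$ one can efficiently generate a key describing a set $S$ of $p^{1+\omega}$ strings. From the key one can efficiently test membership in $S$ and sample uniformly from $S$. Two polynomially long lists of independent keys over a common group are computationally indistinguishable, whatever their efficiently computable bits $\omega$.*

For Ising parameters $w,v$, write $\mu_\beta\propto\exp(E_w+\beta E_v)$. The next lemma turns hidden sizes into a hidden transition point.

**Lemma 5.** *Take $\ell\le\lambda^{O(1)}$ keys with bits $\omega_i=\lfloor ic/\ell\rfloor-\lfloor(i-1)c/\ell\rfloor$, where $0\le c\le\ell$ is an integer. Let $0<J\le\ell$. From the keys and $J$, one can efficiently compute $w,v$ on a graph of degree at most six with $\ell\lambda^{O(1)}$ vertices. All entries are at most $\lambda^{O(1)}$ in absolute value, and $v$ is a field $J/(2\ell)$ on $\ell$ designated switch spins. For $\beta\in[0,1]$:*

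- *Under $\mu_\beta$, the switch spins agree except with negligible probability.*
- *The log-odds of all plus against all minus are $\beta J-c\log p$, up to negligible error.*
- *Given either common sign, $\mu_\beta$ can be efficiently sampled from the keys, with negligible error.*

We call this model a *switch*. Its couplings are large, so it must be emulated within $\mathcal I(\Delta,B)$. Fix $B_0<B$ with $(\Delta-1)\tanh B_0>1$. Let $\|\cdot\|_{\psi_2}$ denote the sub-Gaussian norm.

**Lemma 6.** *There are constants $K_0,C,z_*>0$ with the following property. For every large odd $L$, there is a simple graph with $K_0L$ inner vertices of degree at most $\Delta$ and eight ports, each consisting of $L$ terminals of degree at most one. Let $\pi$ be its zero-field Ising law with coupling $B_0$. Let $S_j$ be the spin sum on port $j\in\{0,\dots,7\}$, let $Y=\operatorname{sign}S_0$, and let $F=\sum_{ii'}x_ix_{i'}$ be the sum over edges. Then*
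$$\|S_j-z_*LY\|_{\psi_2}\le C\sqrt L,\qquad\|F-\mathbb E_\pi F\|_{\psi_2}\le C\sqrt L.$$

**Lemma 7.** *Let $w,v$ be parameters on a graph with $N$ vertices and degree at most six. Suppose $v\ne0$ consists of nonnegative fields. Put $W=\max(1,\|w\|_\infty,\|v\|_\infty)$, and suppose $NW\le n^{1/2-\Omega(1)}$. Polynomial-size circuits can construct an $n$-spin model in $\mathcal I(\Delta,B)$, with $\theta^1=(1+\delta)\theta^0$ and $A\le\sqrt n$, such that:*

*(a) Given a sampler for $\mu_\beta$ with negligible total variation error, they can sample $P_\beta$ with negligible error, for any $\beta\in[0,1]$.*

*(b) Let $\mathcal A$ be the event that all spins with $v_u>0$ are plus. If $1-\mu_1(\mathcal A)$ is negligible, then $D=-\log\mu_0(\mathcal A)+o(1)$.*

## 6 NUMERICAL RESULTS

No simulations were run. To indicate the scale of the trade-off, the table evaluates the leading factor $n^{1/(2k+2)}$ at $n=10^6$. The lower bound itself is asymptotic.

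| Intermediate temperatures $k$ | 0 | 1 | 2 | 5 | 9 | 72 |
|---|---|---|---|---|---|---|
| Leading delay factor | 1000 | 31.6 | 10 | 3.16 | 2.00 | 1.10 |

## References

- Adibi, Kulkarni, Poor, Banerjee and Tarokh (2025). Asymptotically optimal change detection for unnormalized pre- and post-change distributions. *AISTATS*. arXiv:2410.14615.
- Adibi, Maleki, Kulkarni and Poor (2026). Quickest change detection with diffusion-integrated scores. arXiv:2610.12200.
- Bencs, Borbényi and Csikvári (2023). Random cluster model on regular graphs. *Comm. Math. Phys.*
- Besag (1974). Spatial interaction and the statistical analysis of lattice systems. *JRSS B*.
- Blanca, Chen, Štefankovič and Vigoda (2022). Complexity of high-dimensional identity testing with coordinate conditional sampling. arXiv:2207.09102.
- Bogdanov, Mossel and Vadhan (2008). The complexity of distinguishing Markov random fields. *RANDOM*.
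- Boneh, Halevi, Hamburg and Ostrovsky (2008). Circular-secure encryption from decision Diffie–Hellman. *CRYPTO*.
- Burda, Grosse and Salakhutdinov (2015). Accurate and conservative estimates of MRF log-likelihood using reverse annealing. *AISTATS*.
- Dombowsky, Engelhardt and Ramdas (2026). Besag–Clifford e-values for unnormalized testing. arXiv:2603.15845.
- Feng, Liu and Yang (2025). Approximating the total variation distance between spin systems. arXiv:2502.05437.
- Gelman and Meng (1998). Simulating normalizing constants. *Statist. Sci.*
- Guo and Jerrum (2018). Random cluster dynamics for the Ising model is rapidly mixing. *Ann. Appl. Probab.*
- Guo, Liu, Yang, Yin and Zhang (2026). Optimal simulated annealing for partition function estimation. arXiv:2609.20337.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Jerrum, Valiant and Vazirani (1986). Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*
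- Kiefer (1957). Optimum sequential search and approximation methods under minimum regularity assumptions. *J. SIAM*.
- Kolmogorov (2018). A faster approximation algorithm for the Gibbs partition function. *COLT*.
- Lai (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory*.
- Lorden (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.*
- Masrani, Le and Wood (2019). The thermodynamic variational objective. *NeurIPS*.
- Neal (2001). Annealed importance sampling. *Stat. Comput.*
- Page (1954). Continuous inspection schemes. *Biometrika*.
- Pollak (1985). Optimal detection of a change in distribution. *Ann. Statist.*
- Risteski and Vuong (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.
- Sly (2010). Computational transition at the uniqueness threshold. *FOCS*.
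- Sly and Sun (2014). Counting in two-spin models on $d$-regular graphs. *Ann. Probab.*
- Štefankovič, Vempala and Vigoda (2009). Adaptive simulated annealing. *J. ACM*.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wu, Diao, Banerjee, Ding and Tarokh (2023). Quickest change detection for unnormalized statistical models. *IEEE Trans. Inform. Theory*.
- Zhang, Liang and Bai (2009). Approximating partition functions of two-state spin systems. arXiv:0911.5486.

# SUPPLEMENTARY MATERIALS

We use two standard facts about the sub-Gaussian norm (Vershynin, 2018, Sections 2.5–2.6). Centering increases it by at most a constant factor. For independent centered variables, $\|\sum V_i\|_{\psi_2}^2\le C\sum\|V_i\|_{\psi_2}^2$.

## A Proofs of Lemma 1 and Theorem 1

Conditionally on successful sampling, independence gives
$$\mathbb E_\infty e^{\xi^{\rm TI}}=\frac{Z_{\beta_{m+k}}}{Z_0}\prod_i\frac{Z_{\beta_{i-1}}}{Z_{\beta_i}}=1.$$
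On failure the exponential is also one.

Color the graph properly with $\Delta+1$ colors. The product of the conditional ratios over one color class is the conditional likelihood ratio of that class given the other spins. It has $P_0$-mean one. Hölder's inequality gives $\mathbb E_\infty e^{\xi^{\rm PL}}\le1$, and then $\mathbb E_\infty e^{\xi_t}\le1$.

Clearly $|\xi^{\rm TI}|\le A$. Each conditional log-ratio is bounded by twice the change in the local field. Hence $|\xi^{\rm PL}|\le4\|\theta^1-\theta^0\|_1/(\Delta+1)\le A$. This proves the lemma.

For each starting time $j$, the process $\exp(\xi_j+\dots+\xi_t)$ is a nonnegative supermartingale under $Q_\infty$. It ever reaches $h$ with probability at most $1/h$. A union bound over $j\le t$ proves (1).

Let $R_t$ be the sum of these processes over $j\le t$. Then $R_t-t$ is a supermartingale and $R_T\ge h$. Thus $hQ_\infty(T\le t)\le\mathbb E_\infty(T\wedge t)$, which yields $\mathbb E_\infty T\ge h$. ∎

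## B Proofs of Lemmas 2 and 3 and Theorem 2

**Lemma 2.** Let $\psi(\beta)=\log Z_\beta$, so that $\psi''(\beta)=\operatorname{Var}_{P_\beta}H$. Then
$$D=\psi'(1)-\psi(1)+\psi(0)=\int_0^1g=\int_0^1\beta\psi''(\beta)\,d\beta.$$
Put $s_j=s\rho^j$, so $s_{k+1}=1$. For $1\le j\le k$, monotonicity gives
$$\int_{s_j}^{s_{j+1}}g\le\rho\,(s_j-s_{j-1})g(s_j).$$
If $m=0$, add $\int_0^{s_1}g\le\rho sg(0)$. If $m\ge1$, let $I_0\ge sg(s)$ be the contribution of the first $m$ points to $I$, and add
$$\int_0^sg\le I_0+\frac{sg(0)}m,\qquad\int_s^{s_1}g\le(\rho-1)I_0.$$

The bounds $g(0)\le A$ and $g(0)=\int\psi''\le A^2/4$ follow from the range of $H$. Finally, $P_\beta\le eP_{\beta+1/A}$, so $\psi''(\beta)\le e\psi''(\beta+1/A)$. For $A\ge2$ this gives
$$g(0)\le(1+e)\int_{1/A}^1\psi''\le4AD.\qquad∎$$

**Lemma 3.** Put $\vartheta=\theta^1-\theta^0$. Local fields are bounded by $(\Delta+1)B$. The divergence between the two conditional laws at site $i$ is therefore at least $c(\vartheta_i+\sum_j\vartheta_{ij}x_j)^2$.

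Every configuration of the neighbors of $i$ has $P_1$-probability bounded below by a constant. The expected divergence is thus at least a constant times the uniform average of this square, which is $\vartheta_i^2+\sum_j\vartheta_{ij}^2$. Sum over $i$ and use $\|\vartheta\|_1^2\le(1+\Delta/2)n\|\vartheta\|_2^2$. ∎

**Theorem 2.** After the change, the increments are i.i.d., independent of the past, and bounded by $A$. Since $\Lambda(\nu-1)\ge0$, Wald's identity gives $L_{\rm WADD}\le(\log h+A)/\bar\xi$ whenever their mean $\bar\xi$ is positive.

In (a), Lemma 2 gives $\rho I\ge(1-4/m)D$, and $\bar\xi\ge(1-1/m)I$.

In (b), if $sA>\log n$, then $sg(0)\le sA\le A^2/(n\log n)$. Otherwise $sg(0)/m\le A^2/(4n^{3/2})$, and each rejection sampler uses $O(n^2\log n)$ trials. In both cases
$$D\le\rho\Big(I+\frac{A^2}{n\log n}\Big).$$
Since $\eta c_0=(1-\eta)/\log n$, Lemma 3 gives $\bar\xi\ge(1-\eta)(1-1/n)D/\rho$. ∎

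## C Proof of Lemma 4

Write $[M]_i$ for a matrix encoded entrywise in the exponent of $\mathbb G_i$. Let $\mathcal D_{a,b}$ be the law of $([M]_1,[V]_2)$, where $(M,V)$ is uniform subject to
$$M\in\mathbb F_p^{2\times3},\quad V\in\mathbb F_p^{3\times2},\quad MV=0,\quad\operatorname{rank}M=a,\quad\operatorname{rank}V=b.$$
Draw the key from $\mathcal D_{2,1}$ if $\omega=0$ and from $\mathcal D_{1,2}$ if $\omega=1$. Let $S=\{[z]_2:Mz=0\}$, which has size $p^{1+\omega}$. The pairing tests membership. The columns of $V$ span $\ker M$, so $[Vz']_2$ is uniform on $S$ for uniform $z'\in\mathbb F_p^2$.

A Diffie–Hellman challenge encodes the matrix $\left(\begin{smallmatrix}1&a\\b&c\end{smallmatrix}\right)$. It has rank one if $c=ab$, and rank two with probability $1-1/p$ if $c$ is uniform. Multiplying on both sides by random invertible matrices gives an encoding of a uniform matrix $M'$ of the same rank.

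Choose $V$ uniformly of rank one, let the rows of $V^\perp$ be a basis of its left kernel, and set $M=M'V^\perp$. This shows that $\mathcal D_{2,1}$ and $\mathcal D_{1,1}$ are indistinguishable. The transposed argument in $\mathbb G_2$ does the same for $\mathcal D_{1,1}$ and $\mathcal D_{1,2}$. Replacing one key at a time proves the claim for lists. ∎

## D Proof of Lemma 5

For key $i$, take a circuit that accepts $(\sigma_i,z)$ exactly when either $\sigma_i=+$ and $z=0$, or $\sigma_i=-$ and $z\in S_i$. Use NAND gates, with each variable feeding at most two gates. Introduce a spin for each variable.

In $\{0,1\}$ notation, a gate with inputs $x,y$ and output $o$ has the quadratic penalty
$$xy+(1-o)(3-2x-2y).$$
This is zero if the gate is correct and at least one otherwise. Add a unit penalty for rejection.

Let $\ell'=\lambda^{O(1)}$ bound the number of variables in a circuit. Subtract $\ell'+\lambda$ times the total penalty from the exponent. Given $\sigma_i$, each accepting computation has weight one, and all other assignments have total weight at most $e^{-\lambda}$. Summing out the circuit therefore gives $1+O(e^{-\lambda})$ for plus and $p^{1+\omega_i}+O(e^{-\lambda})$ for minus. Conditional sampling consists of choosing $z$ and evaluating the gates.

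Give each $\sigma_i$ the field $\frac12\log p$, and join consecutive switch spins with coupling $\lambda$. All degrees are at most six. Up to negligible relative error, the switch spins form a chain with coupling $\lambda$ and fields
$$\tfrac12\big(\beta J/\ell-\omega_i\log p\big).$$
This gives the stated odds.

On any interval, the sum of the $\omega_i$ differs from its length times $c/\ell$ by at most one. A configuration with $j\ge1$ sign changes thus gains at most $(j+1)(\log p)/2\le j\lambda$ in field energy over the better constant configuration. It loses $2j\lambda$ in coupling energy. The nonconstant configurations have total relative weight $O((1+e^{-\lambda})^\ell-1)$, which is negligible. ∎

## E Proof of Lemma 6

Put $\tau=\tanh B_0$ and take $K_0$ even. Give each inner vertex $d_i=\Delta$ half-edges and each terminal $d_i=1$. Draw a perfect matching of the half-edges and a spin configuration jointly, with probability proportional to $e^{B_0F}$. Given the matching, the spins have the Ising law of that multigraph. We first prove the bounds under this joint law and then fix a matching.

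**Step 1: an integral formula.** We have $e^{B_0xx'}=\cosh B_0\,(1+\tau xx')$. For independent standard Gaussians $G,G'$, Wick's formula gives
$$\sum_{\text{matchings}}\ \prod_{ii'}(1+\tau x_ix_{i'})=\mathbb E\prod_i(G+\sqrt\tau x_iG')^{d_i}.$$
In polar coordinates, the marginal law of $x$ is proportional to
$$\int_{-\pi/2}^{\pi/2}\prod_i(\cos\phi+\sqrt\tau x_i\sin\phi)^{d_i}\,d\phi.$$
Define
$$f_d(\phi)=\tfrac12\sum_\pm(\cos\phi\pm\sqrt\tau\sin\phi)^d,\qquad f=f_\Delta^{K_0}f_1^8.$$
Functions of this form also appear in Bencs et al. (2023). Define $\bar f$ in the same way, with absolute values inside the powers. For every $\Psi\ge0$,
$$\mathbb E\Psi(x)\le\frac{\int\bar f(\phi)^L\,\mathbb E_\phi\Psi(x)\,d\phi}{\int f(\phi)^L\,d\phi}, \tag{3}$$
where $\mathbb E_\phi$ refers to independent spins with weights $|\cos\phi+\sqrt\tau x_i\sin\phi|^{d_i}$.

**Step 2: the maximizer.** Put $z=\sqrt\tau\tan\phi$ and $t=\sin^2\phi$. The roots of $(1+z)^\Delta+(1-z)^\Delta$ are purely imaginary. This polynomial therefore equals $2\prod_{j\le\lfloor\Delta/2\rfloor}(1+a_jz^2)$, with $a_j>0$ and $\sum a_j=\binom\Delta2$. Hence
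$$\log f=K_0\sum_j\log\big(1+(\tau a_j-1)t\big)+\Big(4+\frac{K_0}2(\Delta\bmod2)\Big)\log(1-t).$$
The second derivative in $t$ is at most $-4$. The derivative at zero is $\frac12K_0\Delta((\Delta-1)\tau-1)-4$, which is positive for large $K_0$. So there is a unique maximizer $t_*\in(0,1)$. Write $\pm\phi_*$, $\pm z_*$ and $f_*$ for the corresponding values. Laplace's method gives
$$\int f^L\,d\phi\asymp f_*^L/\sqrt L. \tag{4}$$

At $z=1$, the derivative of $\log f_\Delta$ in $z$ is $\Delta/2-\Delta/(1+\tau)<0$, and $f_1$ is also decreasing. Thus $z_*<1$. For $|z|\le1$ we have $\bar f=f$. For $|z|>1$, writing both as functions of $z$,
$$\bar f(z)=f(1/z)\Big(\frac{1+\tau z^2}{\tau+z^2}\Big)^{(K_0\Delta+8)/2}<f_*.$$
By compactness and nondegeneracy of the maxima, $\bar f(\phi)\le f_*e^{-c_1(|\phi|-\phi_*)^2}$ for some $c_1>0$.

**Step 3: the ports.** Under $\mathbb E_\phi$, terminals are i.i.d. with mean $\zeta(\phi)$, equal to $z$ if $|z|\le1$ and to $1/z$ otherwise. This mean is Lipschitz in $\phi$. Therefore
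$$|S_j-z_*LY|\le|S_j-L\zeta|+2|S_0-L\zeta|+CL\big||\phi|-\phi_*\big|.$$
For a small constant $c>0$, Hoeffding's inequality gives
$$\mathbb E_\phi e^{c(S_j-z_*LY)^2/L}\le Ce^{c_1L(|\phi|-\phi_*)^2/2}.$$
By (3) and (4), $\mathbb Ee^{c(S_j-z_*LY)^2/L}\le C$.

**Step 4: the edge sum.** The maximizer $t_*$ depends smoothly on the coupling near $B_0$, and (4) is uniform there. So there is a smooth function $\Phi$ such that, for small $|a|$,
$$\mathbb Ee^{aF}\le Ce^{L(\Phi(B_0+a)-\Phi(B_0))}\le Ce^{aL\Phi'(B_0)+CLa^2}.$$
Since $|F|=O(L)$, the final bound extends to all real $a$ after increasing $C$. It follows that $\mathbb Ee^{c(F-L\Phi'(B_0))^2/L}\le C$.

**Step 5: fixing the graph.** Condition on $x$. Rewiring a prescribed pair of half-edges together with another pair changes the weight by at most $e^{4B_0}$. There are $\Omega(L)$ such rewirings, and the original matching can be recovered from the result. So a prescribed pair occurs with probability $O(1/L)$, even given another, disjoint pair. The expected number of pairs of parallel edges is therefore $O(1)$.

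By Markov's inequality, some matching has $O(1)$ parallel pairs and bounded conditional values of all nine exponential moments above. Delete its loops and surplus parallel edges. Loops contribute a constant. The other deletions change $F$ by $O(1)$ and probabilities by bounded factors. The sub-Gaussian bounds persist. ∎

## F Proof of Lemma 7

Let $L$ be the largest odd integer with $N(K_0+9)L\le n$, so $L\asymp n/N$. Put $\sigma=NW/\sqrt n=n^{-\Omega(1)}$. Replace each vertex $u$ by a copy of the graph in Lemma 6, called a block, with phase $Y_u$. Unused spins are isolated. The means $\kappa_j=\mathbb E_\pi[S_j\mid Y=+]$ are of order $L$.

**Couplings.** Take independent $x,x'\sim\pi(\cdot\mid Y=+)$, and a uniform bijection $\iota$ from port $j$ to port $j'$. Put $T_{jj'}=\sum_ix_ix'_{\iota(i)}$. Given $x,x'$, this sum has mean $S_jS'_{j'}/L$. Its fluctuation has sub-Gaussian norm $O(\sqrt L)$, by Hoeffding's (1963) inequality for sampling without replacement. Also,
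$$|S_jS'_{j'}/L-z_*^2L|\le|S_j-z_*L|+|S'_{j'}-z_*L|.$$
Averaging the exponential moment over $\iota$, we can fix a bijection with $\|T_{jj'}-z_*^2L\|_{\psi_2}=O(\sqrt L)$. The mean $\kappa_{jj'}$ of $T_{jj'}$ is then of order $L$.

Assign ports $1,\dots,6$ of each block to its incident edges. Write $T_{uu'}$ and $\kappa_{uu'}$ for the quantities belonging to edge $uu'$, and set
$$U(x)=\sum_{uu'}w_{uu'}\frac{T_{uu'}}{\kappa_{uu'}}+\sum_uw_u\frac{S_{0,u}}{\kappa_0}.$$

**Temperature dependence.** Attach a new spin $x_i'$ to each terminal $i$ of port 7, with the term
$$e_a(x_i,x_i')=ax_i'(1+x_i)-\tfrac12x_i\log\cosh2a,\qquad0\le a\le B_0.$$
The sum of $e^{e_a}$ over $x_i'$ does not depend on $x_i$, so the original spins keep the law $\pi$. The conditional mean of $e_a$ is a constant plus $\chi(a)x_i$, where
$$\chi(a)=a\tanh2a-\tfrac12\log\cosh2a.$$
This function increases strictly from zero. Put $\delta=\|v\|_\infty/(\chi(B_0)\kappa_7)=O(NW/n)$, and choose $a_u$ so that $\delta\chi(a_u)\kappa_7=v_u$. Define
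$$\mathcal H_u=B_0F_u+\sum_ie_{a_u}(x_i,x_i'),\qquad E_{\theta^0}=\sum_u\mathcal H_u+U,\qquad\theta^1=(1+\delta)\theta^0.$$

Terminals have degree at most two. For large $n$, all parameters lie in $[-B,B]$, and $A=O(\delta n)\le\sqrt n$. The block, bijections and block means depend only on $L$, and are built into the circuits. Rounding $\theta^0$ and $\delta$ to $n$ bits has a negligible effect on all probabilities and on $D$.

**The error terms.** Let $\Pi\propto\exp\sum_u\mathcal H_u$. Under $\Pi$, the phase vector $Y$ is uniform, and blocks are independent given $Y$. Spin-flip symmetry gives
$$\mathbb E_\Pi[U\mid Y]=E_w(Y),\qquad\mathbb E_\Pi\Big[\delta\sum_u\mathcal H_u\Bigm|Y\Big]=H_*+E_v(Y)$$
for a constant $H_*$. Set $R=U-E_w(Y)$ and $R'=H-H_*-E_v(Y)$.

Condition on $Y=y$. Each term of $R$ is centered and has norm $O(W/\sqrt L)$. The edges split into at most eleven matchings, within each of which the terms are independent. The field terms are independent of one another. Hence $\|R\|_{\psi_2}=O(W\sqrt{N/L})=O(\sigma)$.

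By Lemma 6 and Hoeffding's inequality for the new spins, each centered $\mathcal H_u$ has norm $O(\sqrt L)$. Also $|\delta U|=O(\sigma^2)$. Since $H=\delta E_{\theta^0}$, we obtain $\|R'\|_{\psi_2}=O(\sigma)$. Both bounds are uniform in $y$.

Let $P_\beta^\circ$ draw $y\sim\mu_\beta$ and then $x\sim\Pi(\cdot\mid Y=y)$. Then
$$P_\beta(x)\propto P^\circ_\beta(x)\,e^{R+\beta R'},\qquad\mathbb E_\Pi[e^{R+\beta R'}\mid Y]=1+o(1). \tag{5}$$

**Part (a).** A zero-field ferromagnetic Ising model with fixed coupling can be sampled on any graph, within total variation $\epsilon$, in time polynomial in its size and $\log(1/\epsilon)$ (Guo and Jerrum, 2018). Sample each block this way, flip it if necessary to obtain the desired phase, and draw its attached spins. This samples $P_\beta^\circ$ with negligible error.

Accept with probability $\min(1,e^{R+\beta R'-1})$. The event $|R+\beta R'|>1$ has negligible probability under $P_\beta^\circ$, and also under $P_\beta$ by (5) and Cauchy–Schwarz. Thus $n$ attempts produce a sample from $P_\beta$ with negligible error.

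**Part (b).** On $\mathcal A$ we have $E_v=\|v\|_1$. By (5),
$$\mathbb E_{P_0}e^{H-H_*}=(1+o(1))\,\mathbb E_{\mu_0}e^{E_v}=(1+o(1))\,e^{\|v\|_1}\frac{\mu_0(\mathcal A)}{\mu_1(\mathcal A)}.$$
The variable $H-H_*-\|v\|_1$ has second moment $o(1)$ under $P_1^\circ$. By Cauchy–Schwarz, its mean under $P_1$ is $o(1)$. Substitute both estimates into $D=\mathbb E_{P_1}H-\log\mathbb E_{P_0}e^H$. ∎

## G Proof of Theorem 3

**Step 1: the staircases.** Set
$$\gamma=\frac\varepsilon4,\qquad\alpha=e^{\gamma/(6K)},\qquad q=\Big\lfloor\frac{(1/2-\gamma)\log n}{\log\alpha}\Big\rfloor,\qquad\lambda=\lceil n^{\gamma'}\rceil,$$
where $\gamma'>0$ is a small constant. For $1\le i\le q$, put $a_i=\alpha^{i-q-1/2}$ and $J_i=\lambda^2/a_i$. The *bins* $(a_i/\sqrt\alpha,\,a_i\sqrt\alpha]$ partition $(\alpha^{-q},1]$. Let $\ell=\lceil J_1\rceil$.

A *placement* is a map $j$ from $\{1,\dots,q\}$ to itself. It defines a random model as follows. Generate the groups. By a fixed efficient rule, choose integers $c_i$ with
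$$J_ia_{j(i)}+\lambda\ \le\ u_i:=c_i\log p\ \le\ J_ia_{j(i)}+3\lambda.$$
This is possible with $c_i\le\ell$, since $\lambda/2\le\log p\le\lambda$.

Generate the keys and take the disjoint union of $q$ switches with parameters $(c_i,J_i)$. Pad with isolated spins so that the number of vertices depends only on $n$. We have $NW\le q\,n^{1/2-\gamma}\lambda^{O(1)}\le n^{1/2-\gamma/2}$ for small $\gamma'$, so Lemma 7 produces a model in $\mathcal I(\Delta,B)$. This model is computed from the keys alone. Also $n=\lambda^{O(1)}$, so negligibility in $n$ and in $\lambda$ coincide.

Switch $i$ has log-odds $\beta J_i-u_i$. For large $n$, these are at most $-\lambda$ at $\beta=0$. At $\beta=1$ they are at least $\lambda^2(1-\alpha^{-1/2})-3\lambda\ge\lambda$. Lemma 7(b) gives
$$D=\sum_iu_i+o(1)=\lambda^2\sum_i\alpha^{j(i)-i}+O(\lambda q). \tag{6}$$

**Step 2: three placements.** Fix a set $\Gamma$ of at most $k$ marked bins, and add the marks $0$ and $q+1$. The *base* placement is $j(i)=i$. The *low* and *high* placements keep marked indices fixed. For consecutive marks $l<l'$ and each $l<i<l'$, they set $j(i)=l+1$ and $j(i)=l'-1$, respectively.

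List the numbers $\alpha^{l'-l}$, padding with ones, as $\rho_0,\dots,\rho_k$. Their geometric mean is
$$\rho_*=\alpha^{(q+1)/(k+1)}\ge\rho^{1-2\gamma}.$$
For the low placement, use $j(i)\le l+1$ on $l\le i<l'$. For the high placement, use $j(i)\ge l'-1$ on $l<i\le l'$. The corresponding sums are
$$\sum_{i=l}^{l'-1}\alpha^{l+1-i}=\frac{\alpha^2(1-\alpha^{l-l'})}{\alpha-1},\qquad\sum_{i=l+1}^{l'}\alpha^{l'-1-i}=\frac{\alpha^{l'-l}-1}{\alpha(\alpha-1)}.$$
The nonexistent term $i=0$ only increases the first bound. The nonexistent term $i=q+1$ is at most a fraction $1/(q+1)$ of the total in the second. Since $\lambda q=o(\lambda^2)$, (6) gives for large $n$
$$D_{\rm low}+1\le\bar D_\Gamma:=\frac{\lambda^2\alpha^3}{\alpha-1}\sum_{i=0}^k\Big(1-\frac1{\rho_i}\Big),\qquad D_{\rm high}\ge\frac{\lambda^2}{\alpha^2(\alpha-1)}\sum_{i=0}^k(\rho_i-1).$$

By the arithmetic–geometric mean inequality, the first sum is at most $(k+1)(1-1/\rho_*)$ and the second is at least $(k+1)(\rho_*-1)$. Also $D_{\rm base}=(1+o(1))\lambda^2q$ and $\alpha-1\ge\log\alpha$. Therefore
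$$\frac{D_{\rm high}}{\bar D_\Gamma}\ge\alpha^{-5}\rho_*,\qquad\frac{D_{\rm base}}{\bar D_\Gamma}\ge(1-o(1))\,\alpha^{-3}\frac{\log\rho_*}{1-1/\rho_*}. \tag{7}$$

**Step 3: validity forces a long delay in the low model.** Take $C_0$ in (2) to be a positive integer. Fix $\nu\le n^{O(1)}$, and set
$$b=\log h=n^{C_0+4},\qquad d_\Gamma=\lfloor(1-1/n)\,b/\bar D_\Gamma\rfloor.$$
Since $1\le\bar D_\Gamma\le n$, we have $n^3/2\le d_\Gamma\le b$.

The samplers and coins have the same laws under $Q_\nu$ and $Q_\infty$. The log-likelihood ratio of the history through time $\nu+d_\Gamma-1$ is thus a sum of $d_\Gamma$ independent terms. Under $Q_\nu$ in a low model, each has mean at most $\bar D_\Gamma-1$ and range at most $\sqrt n$.

Split according to whether this sum exceeds $d_\Gamma\bar D_\Gamma$. Hoeffding's inequality, change of measure and (1) give
$$Q_\nu(T<\nu+d_\Gamma)\le e^{-2d_\Gamma/n}+(\nu+d_\Gamma)e^{-b/n}, \tag{8}$$
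which is negligible.

**Step 4: the detector cannot distinguish the placements.** Call $\beta$ *allowed* if it lies in a marked bin, lies in $[0,\alpha^{-q}]$, or equals one. At an allowed $\beta$, each switch sign has the same law in the three placements, up to negligible error:

- A marked switch has the same $u_i$ in all three.
- Suppose $l<i<l'$ for consecutive marks. Then either $\beta<a_{l+1}$ or $\beta\ge a_{l'-1}\sqrt\alpha$. In the first case, the log-odds are at most $-\lambda$ in all three placements. In the second, they are at least $\lambda^2(\sqrt\alpha-1)-3\lambda\ge\lambda$.

Draw the signs using the base odds, and apply Lemmas 5 and 7(a). This is one polynomial-size sampler, using only the keys, that is correct at all allowed temperatures in all three placements. It also simulates the observations.

Run the detector until it stops or reaches time $\nu+b$. Let $\mathcal G_\Gamma$ be the event that every temperature it selects is allowed. The run can be simulated from the keys, aborting if $\mathcal G_\Gamma$ fails. By Lemma 4, the probabilities of
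$$\mathcal G_\Gamma\qquad\text{and}\qquad\mathcal G_\Gamma\cap\{T<\nu+d_\Gamma\},$$
averaged over the random model, differ negligibly among the three placements. The error is uniform in $\Gamma$, since a circuit can have the worst $\Gamma$ built in. By (8), in all three placements,
$$\Pr(\mathcal G_\Gamma,\ T<\nu+d_\Gamma)\ \text{ is negligible}. \tag{9}$$

**Step 5: part (a).** The base placement does not depend on $\Gamma$. Every run belongs to some $\mathcal G_\Gamma$, and there are at most
$$M=\min\big(2^q,(q+1)^k\big)=n^{O(1)}$$
choices of $\Gamma$. So some $\mathcal G_\Gamma$ has base probability at least $1/M$. By Step 4, it has probability at least $1/(2M)$ in the corresponding high placement.

By (9), there is a high model in which $\mathcal G_\Gamma$ has positive probability and
$$Q_\nu(T\ge\nu+d_\Gamma\mid\mathcal G_\Gamma)=1-o(1).$$
Temperatures are selected during calibration, so $\mathcal G_\Gamma\in\mathcal F_0$. Hence $L_{\rm WADD}\ge(1-o(1))d_\Gamma$ in this model. From (2) and (7),
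$$r(n)\ge\alpha^{-6}\rho_*\ge\rho^{1-4\gamma}=\rho^{1-\varepsilon},$$
where we used $\alpha^6=e^{\gamma/K}\le\rho^{2\gamma}$.

**Step 6: part (b).** Steps 1–4 did not use when the temperatures are selected. Summing (9) over $\Gamma$ in the base placement gives $\Pr(T\ge\nu+\min_\Gamma d_\Gamma)=1-o(1)$. Some base model therefore has $L_{\rm CADD}\ge(1-o(1))\min_\Gamma d_\Gamma$.

The function $\varphi(x)=x/(1-e^{-x})$ is increasing, and $\varphi(cx)\ge c\varphi(x)$ for $0<c\le1$. By (7),
$$r(n)\ge\alpha^{-4}(1-2\gamma)\,\varphi(\log\rho)\ge(1-\varepsilon)\,\varphi(\log\rho).$$

Finally, for the set $\Gamma$ chosen in Step 5, some high model has $Q_\nu(T\ge\nu+d_\Gamma)\ge1/(3M)$. Thus $L_{\rm CADD}\ge d_\Gamma/(3M)$. For bounded $k$, $M$ is at most a power of $\log n$ and $\rho$ is at least a power of $n$. Running the argument with $\varepsilon/2$ absorbs the factor $3M$. ∎

## H Proof of Corollary 1

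The first statement follows by substituting the two values of $k$ into Theorem 2(b) and Theorem 3(a), applying the latter with a sufficiently small error.

If $k/\log n\to\infty$, Theorem 2(b) with $\min(k,n)$ temperatures gives ratio $1+o(1)$. Otherwise $k+1\le K\log n$ along a subsequence, for some $K$. There $\log\rho\ge1/(2K)$, and Theorem 3(b) keeps the ratio bounded away from one.

Now suppose $(\Delta-1)\tanh B<1$. Zhang et al. (2009, Theorem 1 and Section 4) show that, for arbitrary fields and coupling signs, every conditional single-spin marginal can be computed within a factor $e^{\pm1/n}$ in deterministic polynomial time. This applies to every $P_\beta$.

Drawing the spins in turn gives a law with computable probabilities, all within a constant factor of $P_\beta$. Rejection then yields exact samples with constant acceptance probability, as in Jerrum et al. (1986). Cap the trials and treat failures as in Section 4. Algorithm 1 with $k=n$ can therefore generate all of its own samples, and its delay ratio is $1+o(1)$. ∎
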